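\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Proofs for Automatic Debiased Machine Learning\\ with General Conditional Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two main theorems of Arga\~{n}araz (2025): the convergence rate of Orthogonal Instrumental Variables (OR-IVs) estimated by a Lasso with generated regressors, and the asymptotic normality of the resulting GMM estimator. The rate follows from two applications of the Lasso optimality condition. The first bounds the $\ell_1$ norm of the estimator. The second can then be carried out in the population norm, so no eigenvalue condition on the sample is needed. This replaces a chain of thirteen lemmas and covers every degree of approximate sparsity. Each printed theorem needs one correction to its hypotheses, and we show by example that it is false without one.

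\begin{description}
\item[Keywords:] Conditional Moment Restrictions; Lasso; Generated Regressors; Debiased Inference.
\item[\emph{JEL classification:}] C13; C14; C36.
\end{description}
\end{abstract}

\section{Introduction}

Many structural models in economics are specified through conditional moment restrictions (CMRs) that contain both a finite-dimensional parameter and unknown functions. When the functions are fitted by machine learning, their regularization bias can pass to the estimated parameter unless the moments are Neyman-orthogonal. With CMRs, orthogonality is a property of the instruments. Arga\~{n}araz (2025), henceforth A25, obtains Orthogonal Instrumental Variables (OR-IVs) as the residuals of a Lasso whose regressors are themselves estimated, and uses them in a Debiased GMM estimator (DGMM). Theorem 3 of A25 gives the convergence rate of the OR-IVs. Theorem 6 of A25 deduces that DGMM is asymptotically normal.

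This paper simplifies the proofs of both theorems. Most of the original work goes into the rate, which takes thirteen lemmas. They bound the support size of a population Lasso solution, transfer a restricted eigenvalue condition from the population to the sample, bound the Euclidean error of the coefficients, and return to the population norm through a largest eigenvalue.

None of these four steps is needed if one first shows that the estimated coefficients are bounded in $\ell_1$. On an $\ell_1$ ball of fixed radius, the gradients of the sample and population losses differ by less than half the penalty level. The estimator therefore satisfies the optimality condition of the \emph{population} problem, up to an error that the penalty absorbs. The population eigenvalue condition then gives the rate directly. The same $\ell_1$ bound makes the error in the OR-IVs uniformly bounded, which reduces asymptotic normality to computing one mean and one variance.

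We obtain the conclusions of both theorems in full. We do not need the upper eigenvalue bound of A25, and we prove the rate for the sample cross moments that A25 assumes. We also allow every sparsity exponent $\xi>0$. This is the range claimed in A25, but the eigenvalue transfer there (Lemmas 15 and 16) discards a term that is guaranteed to vanish only when $\xi>1/2$.

The printed statements need two corrections. First, the assumptions of A25 control the generated regressors in population mean square, whereas the Lasso sees them only at the sample points. The proof of Lemma 8 of A25 passes from the former to the latter without justification, so we make the required condition explicit. Second, Theorem 6 of A25 lists its Jacobian assumption only for variance estimation, although normality needs it too. Both theorems are false if read literally, as the examples in Appendix \ref{app:examples} show.

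Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:setting} defines the OR-IVs. Sections \ref{sec:rate} and \ref{sec:gmm} state the two theorems, and Section \ref{sec:final} concludes. The complete proofs are in Appendices \ref{app:rate} and \ref{app:gmm}. The remaining two appendices contain the examples and an extension, and neither proof depends on them.

\section{Related Literature}\label{sec:lit}

Our argument draws on three lines of work. The first is the automatic estimation of debiasing terms. The proof in A25 adapts the Lasso analyses of Chernozhukov, Newey and Singh (2022a) and Bradic et al.\ (2019); see also Bakhitov (2026). The $\ell_1$ bound with which we begin is standard in that literature. It appears in A25 as Lemma 17, credited to Bakhitov, but only after the coefficient error has been bounded by other means.

The second is the theory of sparse estimation. The restricted eigenvalue condition is due to Bickel, Ritov and Tsybakov (2009). Our second use of the optimality condition is the subgradient argument of Koltchinskii, Lounici and Tsybakov (2011, Theorem 2), whose criterion contains the exact Gram matrix. The idea of charging a matrix error to the $\ell_1$ norm of the coefficients appears, for Dantzig-type estimators, in Rosenbaum and Tsybakov (2010) and in Chernozhukov, Newey and Singh (2022b). The latter also impose their conditions on the population Gram matrix only. We claim no novelty for these devices. Our contribution is to show that, taken in the right order, they handle generated regressors, random design and approximate sparsity in one short argument.

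The third is debiased inference. Our proof of normality uses the cross-fitting argument of Chernozhukov et al.\ (2018, 2022) and the GMM expansion of Newey and McFadden (1994). A25 verifies the hypotheses of a general lemma in Chernozhukov et al.\ (2022), whereas we argue directly.

\bigskip\noindent\textbf{Notation:} For vectors and matrices, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the sum of the absolute entries, and $|\cdot|_\infty$ the largest absolute entry. The vector $\delta_S$ agrees with $\delta$ on $S$ and is zero elsewhere. The space $L^2(Z)$ consists of the square-integrable $g=(g_1(Z_1),\dots,g_J(Z_J))$, with inner product $\langle g,\tilde g\rangle=\sum_j\E[g_j\tilde g_j]$ and norm $\|\cdot\|$. Population norms and integrals of an estimated function hold the estimate fixed. The letter $C$ denotes constants that do not depend on $n$, and ``w.p.a.1'' means with probability approaching one.

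\section{Computation of the OR-IVs}\label{sec:setting}

\subsection{General Setting}

The observations $W_1,\dots,W_n$ are independent draws from a fixed distribution $F_0$ under which
$$
\E[m_j(Y,\theta_0,\eta_0)\mid Z_j]=0,\qquad j=1,\dots,J.
$$
Here $\theta_0\in\Theta$ is finite-dimensional, and $\eta_0\in\Xi$ is a vector of unknown functions. Let $h(\eta)\in L^2(Z)$ have components $\E[m_j(Y,\theta_0,\eta)\mid Z_j]$, so that $h(\eta_0)=0$. As in the proofs of A25, derivatives in $\eta$ refer to the norm $\|\cdot\|_\Xi$ in which the first step converges.

\begin{assumption}[A25, Assumption 1]\label{a:frechet}
The map $h$ is Fr\'echet differentiable at $\eta_0$.
\end{assumption}

Let $\mathcal R\subseteq L^2(Z)$ be the closure of the range of this derivative. Fix a starting instrument $f\in L^2(Z)$ and let $f^*$ be its orthogonal projection on $\mathcal R$. The OR-IV generated by $f$ is $\kappa_0=f-f^*$.

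\subsection{Estimation of OR-IVs}

The projection is approximated by combinations $M\beta=\sum_{k}\beta_kM_k$ of regressors $M_1,\dots,M_r\in\mathcal R$, where $M_k=(M_{1k},\dots,M_{Jk})$. In A25 they are the images of a dictionary under the derivative of $h$ composed with its adjoint. Of this construction we use only that $M_k\in\mathcal R$.

Split the sample into a fixed number $L\ge2$ of folds $I_1,\dots,I_L$ of equal size. Fix a fold $\ell$, which we often omit from the notation. The data outside $I_\ell$ provide estimates $\hat M_k$ of the regressors. They also provide the \emph{Lasso sample}, a set of $N$ observations with $n=O(N)$. In A25 this is the whole complement of $I_\ell$. Write $\E_n$ for the average over the Lasso sample, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the corresponding inner product and norm. The estimator is
\begin{equation}\label{eq:lasso}
\hat\kappa=f-\hat M\hat\beta,\qquad
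\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^r}\ \|f-\hat M\beta\|_n^2+2\lambda_n|\beta|_1 .
\end{equation}
The population and sample moments are
$$
G_{kl}=\langle M_k,M_l\rangle,\quad F_k=\langle M_k,f\rangle,\qquad
\hat G_{kl}=\langle\hat M_k,\hat M_l\rangle_n,\quad \hat F_k=\langle\hat M_k,f\rangle_n .
$$

\section{Asymptotic Properties of OR-IVs}\label{sec:rate}

The first two assumptions bound the regressors and fix the noise level $\eps_n$.

\begin{assumption}[A25, Assumption 3]\label{a:bounded}
There is a constant $K$ with $\max_{j,k}|M_{jk}|\le K$ a.s.
\end{assumption}

\begin{assumption}[A25, Assumption 8]\label{a:tuning}
We have $r\le Cn^C$, $\sqrt{\log(2r)/n}=O(\eps_n)$ and $\eps_n\to0$. Moreover, $\eps_n=o(\lambda_n)$ and $\lambda_n=o(n^c\eps_n)$ for every $c>0$.
\end{assumption}

The next assumption concerns the generated regressors. Its first sentence is the condition of A25, taken uniformly in $k$ as in the proofs there. Its second sentence is our first correction.

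\begin{assumption}[A25, Assumption 4, corrected]\label{a:generated}
We have $\max_k\|\hat M_k-M_k\|=O_p(\eps_n)$. In addition, at least one of the following holds:
\begin{itemize}
\item[a)] $\max_k\|\hat M_k-M_k\|_n=O_p(\eps_n)$;
\item[b)] $\hat M$ is independent of the Lasso sample, and $\max_{j,k}|\hat M_{jk}|\le K$ a.s., w.p.a.1.
\end{itemize}
\end{assumption}

Condition \textit{a)} says that the assumed rate also holds where the regressors are used. Condition \textit{b)} combines the independence on which the calculations of A25 implicitly rely with the bound that A25 imposes for asymptotic normality. Neither half of \textit{b)} suffices alone (Appendix \ref{app:examples}). The proofs of our two theorems use \textit{a)} or \textit{b)} only to obtain
\begin{equation}\label{eq:moments}
|\hat G-G|_\infty+|\hat F-F|_\infty=O_p(\eps_n).
\end{equation}
A25 asserts the first of these bounds in its Lemma 8 and imposes the second as its Assumption 7. Our proofs therefore cover every case in which those two bounds are true.

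\bigskip\noindent\textsc{Example:} In the production function model of A25, each regressor is a dictionary function multiplied by $1$, $\theta_{0\omega}$ or $\theta_{0\omega}^2$, where $\theta_{0\omega}$ is the persistence of productivity. If the dictionary is uniformly bounded and $\hat\theta_\omega-\theta_{0\omega}=O_p(\eps_n)$, then $\hat M_{jk}-M_{jk}$ is $O_p(\eps_n)$ uniformly in $j$, $k$ and its argument. Hence Assumption \ref{a:generated} holds with \textit{a)}. $\square$

\bigskip The remaining conditions involve only the population.

\begin{assumption}[A25, Assumption 5]\label{a:sparse}
There are $\xi>0$ and $\bar\beta\in\mathbb R^r$, with support $S$ and $s=\max\{\#S,1\}$, such that $\|f^*-M\bar\beta\|^2\le Cs\eps_n^2$ and $s\le C\eps_n^{-2/(2\xi+1)}$.
\end{assumption}

\begin{assumption}[A25, part of Assumption 6]\label{a:eigen}
There is a constant $\phi>0$ such that $\|M\delta\|^2\ge\phi|\delta_S|^2$ whenever $|\delta_{S^c}|_1\le3|\delta_S|_1$.
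\end{assumption}

\begin{assumption}[A25, maintained assumption in Appendix D]\label{a:l1}
There is a constant $B$ such that some minimizer $\beta_*$ of $\|f-M\beta\|^2+2\eps_n|\beta_{S^c}|_1$ satisfies $|\beta_*|_1\le B$.
\end{assumption}

The criterion in Assumption \ref{a:l1} differs from the one defining $\beta_*$ in A25 by an additive constant. We can now state the first theorem.

\begin{theorem}\label{t:rate}
Under Assumptions \ref{a:frechet}--\ref{a:l1}, $|\hat\beta|_1\le3B$ w.p.a.1 and, for every $c>0$,
\begin{equation}\label{eq:rate}
\|\hat\kappa-\kappa_0\|=O_p\big(\lambda_n\sqrt s\big)=O_p\big(n^c\eps_n^{2\xi/(2\xi+1)}\big).
\end{equation}
\end{theorem}

A25 maintains Assumption \ref{a:l1} throughout, although it is not repeated in the statement of its Theorem 3. The assumption has content, since it forces $f^*$ to be bounded (Step 1 of Appendix \ref{app:gmm}). One further lemma removes it, which goes beyond A25.

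\begin{proposition}\label{p:free}
The rate \eqref{eq:rate} holds under Assumptions \ref{a:frechet}--\ref{a:eigen} alone.
\end{proposition}

\section{Asymptotic Properties of DGMM}\label{sec:gmm}

Take a fixed number $q$ of starting instruments. Let the $q$-vectors $\bm\kappa_{0j}$ and $\hat{\bm\kappa}_{j\ell}$ collect the $j$th components of their OR-IVs and of the estimates \eqref{eq:lasso}. Let $\hat\eta_\ell$ and $\tilde\theta_\ell$ be estimators computed from the data outside $I_\ell$. Define
$$
\psi(W,\theta,\eta,\bm\kappa)=\sum_{j=1}^Jm_j(Y,\theta,\eta)\bm\kappa_j(Z_j),\qquad
\hat\psi(\theta)=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\psi(W_i,\theta,\hat\eta_\ell,\hat{\bm\kappa}_\ell).
$$
The DGMM estimator $\hat\theta$ minimizes $\hat\psi(\theta)'\hat\Lambda\hat\psi(\theta)$ over $\Theta$, where $\hat\Lambda$ is symmetric and positive semi-definite. Put $\psi_0(W)=\psi(W,\theta_0,\eta_0,\bm\kappa_0)$ and
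$$
\Psi=\E[\psi_0\psi_0'],\qquad \Upsilon=\E[\partial_\theta\psi(W,\theta_0,\eta_0,\bm\kappa_0)],\qquad
\Sigma=(\Upsilon'\Lambda\Upsilon)^{-1}\Upsilon'\Lambda\Psi\Lambda\Upsilon(\Upsilon'\Lambda\Upsilon)^{-1},
$$
where $\Lambda$ is the limit of $\hat\Lambda$. The estimator $\hat\Sigma$ replaces $\Lambda$ by $\hat\Lambda$, $\Upsilon$ by $\hat\Upsilon=\partial_\theta\hat\psi(\hat\theta)$, and $\Psi$ by the average $\hat\Psi$ of $\hat\psi_{i\ell}\hat\psi_{i\ell}'$, where $\hat\psi_{i\ell}=\psi(W_i,\tilde\theta_\ell,\hat\eta_\ell,\hat{\bm\kappa}_\ell)$ for $i\in I_\ell$.

The following conditions are imposed for all $j$ and $\ell$. We write $D_{j\ell}=m_j(Y,\theta_0,\hat\eta_\ell)-m_j(Y,\theta_0,\eta_0)$.

\begin{assumption}[A25, Assumptions 10--11 and the hypothesis of Lemma 4]\label{a:meansquare}
W.p.a.1, $\hat\eta_\ell\in\Xi$ and $\max_{k}|\hat M_{jk}|\le K$ a.s. Moreover, $\E|\psi_0|^2<\infty$,
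$$
\int D_{j\ell}^2\,(1+|\bm\kappa_{0j}|^2)\,dF_0\pto0,\qquad
\int m_j(y,\theta_0,\eta_0)^2\,|\hat{\bm\kappa}_{j\ell}-\bm\kappa_{0j}|^2\,dF_0\pto0 .
$$
\end{assumption}

\begin{assumption}[A25, Assumptions 12--13]\label{a:rates}
We have $\|\hat\eta_\ell-\eta_0\|_\Xi=O_p(n^{-d_\eta})$ and $\eps_n=O(n^{-d})$, where $d>0$, $d_\eta>1/4$ and $d_\eta+2\xi d/(2\xi+1)>1/2$. The map $\eta\mapsto\E[\psi(W,\theta_0,\eta,\bm\kappa_0)]$ is twice continuously Fr\'echet differentiable near $\eta_0$.
\end{assumption}

In A25, $n^{-d}$ is the rate of the generated regressors (its Assumption 9), and $\eps_n$ carries an additional arbitrarily small power of $n$. Since the inequality above is strict, lowering $d$ slightly absorbs that factor.

\begin{assumption}[implied by A25, Assumption 15]\label{a:jacobian}
The matrix $\Upsilon$ exists. There are an open ball $\mathcal N\subseteq\Theta$ around $\theta_0$ and $\alpha>0$ such that, w.p.a.1, $\psi(W,\cdot,\hat\eta_\ell,\hat{\bm\kappa}_\ell)$ is differentiable on $\mathcal N$ with
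$$
|\partial_\theta\psi(W,\theta,\hat\eta_\ell,\hat{\bm\kappa}_\ell)-\partial_\theta\psi(W,\theta_0,\hat\eta_\ell,\hat{\bm\kappa}_\ell)|\le H(W,\hat\eta_\ell,\hat{\bm\kappa}_\ell)\,|\theta-\theta_0|^\alpha
$$
and $\int H(w,\hat\eta_\ell,\hat{\bm\kappa}_\ell)\,dF_0\le C$. Moreover,
$\int|\partial_\theta\psi(w,\theta_0,\hat\eta_\ell,\hat{\bm\kappa}_\ell)-\partial_\theta\psi(w,\theta_0,\eta_0,\bm\kappa_0)|\,dF_0\pto0$.
\end{assumption}

\begin{assumption}[A25, Assumption 14]\label{a:variance}
$\int|m_j(y,\tilde\theta_\ell,\hat\eta_\ell)-m_j(y,\theta_0,\hat\eta_\ell)|^2\,|\hat{\bm\kappa}_{j\ell}|^2\,dF_0\pto0$.
\end{assumption}

\begin{theorem}\label{t:gmm}
Let Assumptions \ref{a:frechet}--\ref{a:jacobian} hold for every fold and starting instrument. Suppose that $\hat\theta\pto\theta_0$, that $\hat\Lambda\pto\Lambda$, and that $\Upsilon'\Lambda\Upsilon$ is invertible. Then
$$
\sqrt n(\hat\theta-\theta_0)\dto N(0,\Sigma).
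$$
Under Assumption \ref{a:variance} as well, $\hat\Sigma\pto\Sigma$.
\end{theorem}

In Theorem 6 of A25 the last two assumptions have the opposite roles, and exchanging them is our second correction. The hypotheses of the rate theorem are implicit there, since $\xi$ is defined by them and the proof invokes that theorem.

\section{Final Remarks}\label{sec:final}

The theory of estimated OR-IVs reduces to the entrywise bound \eqref{eq:moments} and convexity. The structure of the CMRs enters the rate only through the fact that the regressors lie in $\mathcal R$.

Two limitations remain. Like the theorems of A25, ours concern the unweighted penalty in \eqref{eq:lasso}, and not the data-driven loadings used in its algorithm. In addition, a flexible learner fitted on the Lasso sample must be checked against Assumption \ref{a:generated}\,\textit{a)}. One can avoid that check by fitting the regressors on separate observations and truncating them at $\pm K$, which cannot increase their error.

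\newpage
\begin{center}{\Large\textsc{Supplementary Appendix}}\end{center}
\appendix

\section{Asymptotic Results of OR-IVs}\label{app:rate}

We use the following standard maximal inequality, which follows from symmetrization (B\"uhlmann and van de Geer, 2011, Lemma 14.24). If $g_1,\dots,g_p$ are non-random functions with $|g_k|\le g$, then
\begin{equation}\label{eq:max}
\E\max_{k\le p}\big|\E_n[g_k]-\E[g_k]\big|\le\sqrt{8\log(2p)\,\E[g^2]/N}.
\end{equation}

\begin{lemma}\label{l:moments}
Under Assumptions \ref{a:bounded}--\ref{a:generated}, condition a) of Assumption \ref{a:generated} holds, and so does \eqref{eq:moments} for any fixed $f\in L^2(Z)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:moments}:} Under \textit{b)}, condition on $\hat M$ and put $X_k=\sum_j(\hat M_{jk}-M_{jk})^2/(4JK^2)\in[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\E\exp\{N(\E_n[X_k]-2\E[X_k])\}\le1$. Markov's inequality and a union bound give $\max_k\E_n[X_k]\le2\max_k\E[X_k]+O_p(\log(2r)/N)=O_p(\eps_n^2)$, which is \textit{a)}.

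Now set $M_0=\hat M_0=f$, and let $0\le k\le r$ and $1\le l\le r$. Because $\max_k\|M_k\|_n=O_p(1)$, condition \textit{a)} and the Cauchy--Schwarz inequality give $\langle\hat M_k,\hat M_l\rangle_n=\langle M_k,M_l\rangle_n+O_p(\eps_n)$ uniformly in $k,l$. The functions $\sum_jM_{jk}M_{jl}$ have the square-integrable envelope $K\sum_j(K+|f_j|)$. So \eqref{eq:max} gives $\langle M_k,M_l\rangle_n=\langle M_k,M_l\rangle+O_p(\eps_n)$, again uniformly. $\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{t:rate}:} By \eqref{eq:moments} and $\eps_n=o(\lambda_n)$, w.p.a.1,
\begin{equation}\label{eq:event}
\big|(\hat G\beta-\hat F)-(G\beta-F)\big|_\infty\le\lambda_n/2-\eps_n\qquad\text{whenever }|\beta|_1\le3B.
\end{equation}
We work on this event. Optimality in \eqref{eq:lasso} means that $\hat F-\hat G\hat\beta$ is a subgradient of $\lambda_n|\cdot|_1$ at $\hat\beta$, that is,
\begin{equation}\label{eq:kkt}
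(\hat\beta-b)'(\hat G\hat\beta-\hat F)\le\lambda_n\big(|b|_1-|\hat\beta|_1\big)\qquad\text{for all }b\in\mathbb R^r .
\end{equation}

\textit{Step 1: $b=\beta_*$.} The optimality of $\beta_*$ gives $|G\beta_*-F|_\infty\le\eps_n$, so $|\hat G\beta_*-\hat F|_\infty\le\lambda_n/2$ by \eqref{eq:event}. As $\hat G$ is positive semi-definite, \eqref{eq:kkt} yields
$$
\lambda_n\big(|\beta_*|_1-|\hat\beta|_1\big)\ \ge\ (\hat\beta-\beta_*)'(\hat G\beta_*-\hat F)\ \ge\ -\frac{\lambda_n}2\big(|\hat\beta|_1+|\beta_*|_1\big).
$$
Hence $|\hat\beta|_1\le3B$, and \eqref{eq:event} applies to $\hat\beta$ itself.

\textit{Step 2: $b=\bar\beta$.} Put $\Delta=\hat\beta-\bar\beta$ and $a=\|f^*-M\bar\beta\|$. Since $M_k\in\mathcal R$, we have $F_k=\langle M_k,f^*\rangle$. By \eqref{eq:event}, \eqref{eq:kkt} and $|\bar\beta|_1-|\hat\beta|_1\le|\Delta_S|_1-|\Delta_{S^c}|_1$,
$$
\|M\Delta\|^2-a\|M\Delta\|\ \le\ \langle M\Delta,M\hat\beta-f^*\rangle\ =\ \Delta'(G\hat\beta-F)\ \le\ \frac{\lambda_n}2\big(3|\Delta_S|_1-|\Delta_{S^c}|_1\big).
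$$
Every $\delta\in\mathbb R^r$ satisfies
\begin{equation}\label{eq:cone}
3|\delta_S|_1-|\delta_{S^c}|_1\le3\sqrt{s/\phi}\,\|M\delta\|.
\end{equation}
Indeed, either the left side is negative, or Assumption \ref{a:eigen} applies and $|\delta_S|_1\le\sqrt s\,|\delta_S|\le\sqrt{s/\phi}\,\|M\delta\|$. It follows that $\|M\Delta\|\le a+\frac32\lambda_n\sqrt{s/\phi}$. Finally, $\hat\kappa-\kappa_0=f^*-\hat M\hat\beta$, so
\begin{equation}\label{eq:triangle}
\|\hat\kappa-\kappa_0\|\le a+\|M\Delta\|+|\hat\beta|_1\max_k\|\hat M_k-M_k\| .
\end{equation}
Each term is $O_p(\lambda_n\sqrt s)$, and $\lambda_n\sqrt s=o(n^c\eps_n^{2\xi/(2\xi+1)})$ by Assumptions \ref{a:tuning} and \ref{a:sparse}. $\blacksquare$

\section{Asymptotic Results of the Parameter of Interest}\label{app:gmm}

\noindent\textbf{Proof of Theorem \ref{t:gmm}:} Given the data outside $I_\ell$, the estimates for that fold are fixed and the observations in $I_\ell$ are independent draws from $F_0$. Markov's inequality is applied conditionally in this sense.

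\textit{Step 1: the error in the OR-IVs is bounded.} By Theorem \ref{t:rate} and Assumption \ref{a:meansquare}, w.p.a.1, $\hat M\hat\beta$ lies in the closed set $\{g\in L^2(Z):\max_j|g_j|\le3BK\text{ a.s.}\}$. The distance from the fixed function $f^*$ to this set is thus at most $\|\hat\kappa-\kappa_0\|=o_p(1)$, so it is zero. Hence, w.p.a.1, the components of $\hat\kappa-\kappa_0=f^*-\hat M\hat\beta$ are bounded by $6BK$.

\textit{Step 2: the first steps are negligible.} Let
$$
R_\ell=\psi(W,\theta_0,\hat\eta_\ell,\hat{\bm\kappa}_\ell)-\psi_0(W)
=\sum_j\Big\{D_{j\ell}\bm\kappa_{0j}+\big(D_{j\ell}+m_j(Y,\theta_0,\eta_0)\big)(\hat{\bm\kappa}_{j\ell}-\bm\kappa_{0j})\Big\}.
$$
Step 1 and Assumption \ref{a:meansquare} give $\int|R_\ell|^2dF_0\pto0$. By iterated expectations, $\E[\psi_0]=0$ and each coordinate of $\int R_\ell\,dF_0$ has the form
$$
\langle h(\hat\eta_\ell),\hat\kappa-\kappa_0\rangle+\langle h(\hat\eta_\ell),\kappa_0\rangle .
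$$
We have $\|h(\hat\eta_\ell)\|=O_p(n^{-d_\eta})$ by Assumptions \ref{a:frechet} and \ref{a:rates}. So Theorem \ref{t:rate} makes the first term $O_p(n^{c-d_\eta-2\xi d/(2\xi+1)})$. The map $\eta\mapsto\langle h(\eta),\kappa_0\rangle$ vanishes at $\eta_0$, and so does its derivative, because $\kappa_0\perp\mathcal R$. By Taylor's theorem the second term is $O_p(n^{-2d_\eta})$. For small $c$, both terms are $o_p(n^{-1/2})$.

The conditional second moment of $n^{-1/2}\sum_{i\in I_\ell}R_\ell(W_i)$ is therefore at most $\int|R_\ell|^2dF_0+n|\int R_\ell\,dF_0|^2=o_p(1)$. Summing over the folds and using the central limit theorem,
\begin{equation}\label{eq:clt}
\sqrt n\,\hat\psi(\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_0(W_i)+o_p(1)\dto N(0,\Psi).
\end{equation}

\textit{Step 3: the GMM expansion.} Assumption \ref{a:jacobian}, Markov's inequality and the law of large numbers give $|\partial_\theta\hat\psi(\theta)-\Upsilon|\le O_p(1)|\theta-\theta_0|^\alpha+o_p(1)$ uniformly on $\mathcal N$. Since $\hat\theta\pto\theta_0$, we obtain $\hat\Upsilon\pto\Upsilon$. The mean value theorem, applied row by row, likewise gives $\hat\psi(\hat\theta)=\hat\psi(\theta_0)+\bar\Upsilon(\hat\theta-\theta_0)$ with $\bar\Upsilon\pto\Upsilon$. W.p.a.1, $\hat\theta$ is interior and $\hat\Upsilon'\hat\Lambda\hat\psi(\hat\theta)=0$, so
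$$
\sqrt n(\hat\theta-\theta_0)=-(\hat\Upsilon'\hat\Lambda\bar\Upsilon)^{-1}\hat\Upsilon'\hat\Lambda\,\sqrt n\,\hat\psi(\theta_0)\dto N(0,\Sigma)
$$
by \eqref{eq:clt}.

\textit{Step 4: the variance.} By Step 2 and Assumption \ref{a:variance}, $\hat\psi_{i\ell}-\psi_0(W_i)$ has conditional second moment $o_p(1)$. Hence $n^{-1}\sum_\ell\sum_{i\in I_\ell}|\hat\psi_{i\ell}-\psi_0(W_i)|^2\pto0$. The Cauchy--Schwarz inequality and the law of large numbers give $\hat\Psi\pto\Psi$, and so $\hat\Sigma\pto\Sigma$. $\blacksquare$

\section{Why the Corrections Are Needed}\label{app:examples}

\subsection{Generated Regressors}

Let $J=1$ and $Z=(X,U)$, where $X$ is Bernoulli$(1/2)$ and $U$ is independent of $X$ and uniform on $[0,1]$. Take $m=Y-\eta(U)$, so that $\mathcal R=L^2(U)$. For $f=X$ we have $f^*=1/2$ and $\kappa_0=X-1/2$. Let $r=n^6+1$, $M_1=1$, and $M_k=\sqrt2\cos(\pi(k-1)U)$ for $k\ge2$. Then $G$ is the identity and $\bar\beta=\beta_*=e_1/2$, where $e_1$ is the first unit vector. Put $\eps_n=n^{-1/3}$ and $\lambda_n=\eps_n\log n$. Consider two choices of $\hat M$, each with a comparison vector $b$.

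\begin{itemize}
\item[i)] \textit{Independent but unbounded.} Split $[0,1]$ into equal intervals $A_2,\dots,A_r$. Let $\hat M_1=1$ and $\hat M_k=M_k+n^2(1-X)1\{U\in A_k\}$ for $k\ge2$. Let $b_1=1$. For $k\ge2$, let $b_k=-n^{-2}$ if $A_k$ contains some $U_i$ from the Lasso sample, and $b_k=0$ otherwise.
\item[ii)] \textit{Bounded but dependent.} Let $\hat M=M$, except that $\hat M_1$ is zero at those points $Z_i$ of the Lasso sample with $X_i=0$. Let $b=e_1$.
\end{itemize}

In both cases $\max_k\|\hat M_k-M_k\|\le1/n$, and $\hat M=M$ on $\{X=1\}$. Thus $\hat F_k=\E_n[XM_k]$, and $|\hat F-F|_\infty=o_p(\eps_n)$ by \eqref{eq:max}. Assumptions 3--8 of A25 hold, as does its maintained assumption.

In both cases also $\|f-\hat Mb\|_n\le\sqrt2/n$ and $|b|_1\le1+1/n$. For large $n$ the minimum in \eqref{eq:lasso} is therefore at most $3\lambda_n$. It follows that $|\hat\beta|_1\le3/2$ and $\|X\hat\kappa\|_n^2\le3\lambda_n$. Now $X\hat\kappa=XM(e_1-\hat\beta)$, so \eqref{eq:max} applied to the functions $XM_kM_l$ gives $\|X\hat\kappa\|^2=\|X\hat\kappa\|_n^2+o_p(1)\pto0$. But $\|X\kappa_0\|^2=1/8$, so $\hat\kappa$ is not even consistent. $\square$

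\subsection{The Jacobian}

Let $Y_1,Y_2$ be independent standard normal variables, let the conditioning variables be constant, and let $\theta,\eta\in\mathbb R$. Take
$$
m_1=Y_1-\eta,\qquad m_2=Y_2-\theta+\frac{\theta\eta^2}{2(\theta^2+\eta^2)},
$$
where the fraction is zero at the origin. The unique solution is $\theta_0=\eta_0=0$. With $f=(0,1)$ and the single regressor $M_1=\hat M_1=(1,0)$, we have $\hat\beta=0$, $\hat\kappa=\kappa_0=f$ and $\psi=m_2$. Thus $\Upsilon=-1$ and $\Sigma=1$.

Let $\hat\eta_\ell=\eps_n=n^{-1/3}$, $\lambda_n=\eps_n\log n$, $\xi=1$, $\tilde\theta_\ell=0$ and $\hat\Lambda=1$. All the assumptions except the Jacobian assumption hold. With $\bar Y_2$ the sample mean of $Y_2$, the estimator solves
$$
\hat\theta\,\Big(1-\frac{\hat\eta^2}{2(\hat\theta^2+\hat\eta^2)}\Big)=\bar Y_2 .
$$
Hence $|\hat\theta|\le2|\bar Y_2|=o_p(\hat\eta)$, and the factor in parentheses converges in probability to $1/2$. So $\hat\theta$ is consistent, but $\sqrt n\,\hat\theta\dto N(0,4)$ instead of $N(0,1)$. $\square$

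\section{The Rate without the Maintained Assumption}\label{app:free}

The next lemma is a lower bound for bounded designs of the kind proved by Rudelson and Zhou (2013). Because we can afford logarithmic factors, it has an elementary proof. We use Maurey's sampling method as in the margin bound of Schapire et al.\ (1998), and sum over dyadic levels. Haviv and Regev (2016) use a related multiscale approximation.

\begin{lemma}\label{l:compare}
Let $\rho_n=\log n\,\sqrt{\log(2r)/n}$. Under Assumption \ref{a:bounded}, w.p.a.1,
$$
\|M\delta\|\le C\|M\delta\|_n+C\rho_n|\delta|_1\qquad\text{for all }\delta\in\mathbb R^r .
$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:compare}:} It suffices to treat one component $j$ and $|\delta|_1=1$. Put $g_k=M_{jk}/K$ and $u=\sum_k\delta_kg_k$, so that $|u|\le1$. Let $P$ and $P_n$ be the population and Lasso sample distributions. Let $T$ be the set of powers of $1/2$ in $[1/N,1]$. For $t\in T$, put $p_t=\lceil32t^{-2}\log(4N)\rceil$, and let $\mathcal V_t$ be the set of averages of $p_t$ functions from $\{\pm g_k\}$, with repetition allowed. Then $\#\mathcal V_t\le(2r)^{p_t}$.

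Any fixed set $A$ satisfies $\E\exp\{N(P(A)/2-P_n(A))\}\le1$, because $1-e^{-1}>1/2$. By Markov's inequality and a union bound, with probability at least $1-\#T/N$,
\begin{equation}\label{eq:union}
P(|v|>3t/4)\le2P_n(|v|>3t/4)+\frac{2(p_t\log(2r)+\log N)}N\qquad\text{for all }t\in T,\ v\in\mathcal V_t .
\end{equation}

Given $u$ and $t$, let $v$ be the average of $p_t$ independent draws that equal $\operatorname{sign}(\delta_k)g_k$ with probability $|\delta_k|$. At each point, Hoeffding's inequality bounds the chance that $|v-u|>t/4$ by $2e^{-p_tt^2/32}\le1/(2N)$. So some $v\in\mathcal V_t$ has $(P+P_n)(|v-u|>t/4)\le1/N$. Inserting this $v$ in \eqref{eq:union} gives
$$
t^2P(|u|>t)\le2t^2P_n(|u|>t/2)+C\log(2r)\log(N)/N .
$$
For $0\le x\le1$ we have $x^2\le4\sum_{t\in T}t^21\{x>t\}+4/N^2$ and $\sum_{t\in T}t^21\{x>t/2\}\le6x^2$. Summing the last display over $T$ therefore gives $\int u^2dP\le48\int u^2dP_n+C\rho_n^2$. $\blacksquare$

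\bigskip\noindent\textbf{Proof of Proposition \ref{p:free}:} Let $\Delta=\hat\beta-\bar\beta$, $x=\|\hat M\Delta\|_n$ and $\hat a=\|f^*-\hat M\bar\beta\|_n$. Assumptions \ref{a:tuning} and \ref{a:sparse} give $\eps_n\sqrt s\to0$ and $\rho_n\sqrt s=O\big(\log n\,(\log(2r)/n)^{\xi/(2\xi+1)}\big)\to0$. Lemmas \ref{l:moments} and \ref{l:compare} then imply
\begin{equation}\label{eq:transfer}
\|M\Delta\|\le Cx+O_p(\eps_n+\rho_n)|\Delta|_1=Cx+o_p(s^{-1/2})|\Delta|_1 .
\end{equation}

Since $\|M\bar\beta\|=O(1)$, inequality \eqref{eq:cone} gives $|\bar\beta|_1=O(\sqrt s)$. Hence $\hat a\le\|f^*-M\bar\beta\|_n+O_p(\eps_n)|\bar\beta|_1=O_p(\eps_n\sqrt s)$, by Markov's inequality. Lemma \ref{l:moments} with $\kappa_0$ in place of $f$ shows that $\max_k|\langle\hat M_k,\kappa_0\rangle_n|\le\lambda_n/4$ w.p.a.1, because $\langle M_k,\kappa_0\rangle=0$.

For $b=\bar\beta$, the left side of \eqref{eq:kkt} is $\langle\hat M\Delta,\hat M\hat\beta-f^*-\kappa_0\rangle_n\ge x^2-\hat ax-\lambda_n|\Delta|_1/4$. Add $\lambda_n|\Delta|_1/2$ to both sides and use \eqref{eq:cone} to obtain
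$$
x^2-\hat ax+\frac{\lambda_n}4|\Delta|_1\le\frac32\lambda_n\sqrt{s/\phi}\,\|M\Delta\| .
$$
By \eqref{eq:transfer}, w.p.a.1, $x^2+\lambda_n|\Delta|_1/8\le(\hat a+C\lambda_n\sqrt s)\,x$. Thus $x=O_p(\lambda_n\sqrt s)$ and $|\Delta|_1=O_p(\lambda_ns)$, and \eqref{eq:transfer} gives $\|M\Delta\|=O_p(\lambda_n\sqrt s)$. Finally, $\eps_n|\hat\beta|_1=O_p(\eps_n\sqrt s+\eps_n\lambda_ns)=O_p(\lambda_n\sqrt s)$, and \eqref{eq:triangle} completes the proof. $\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Arga\~{n}araz, F. (2025): ``Automatic Debiased Machine Learning of Structural Parameters with General Conditional Moments,'' arXiv:2512.08423.
\item Bakhitov, E. (2026): ``Penalized GMM Framework for Inference on Functionals of Nonparametric Instrumental Variable Estimators,'' arXiv:2603.29889. Previously circulated as ``Automatic Debiased Machine Learning in Presence of Endogeneity.''
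\item Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009): ``Simultaneous Analysis of Lasso and Dantzig Selector,'' \emph{Annals of Statistics}, 37, 1705--1732.
\item Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2019): ``Minimax Semiparametric Learning with Approximate Sparsity,'' arXiv:1912.12213.
\item B\"uhlmann, P., and S. van de Geer (2011): \emph{Statistics for High-Dimensional Data}, Springer.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{Econometrics Journal}, 21, C1--C68.
\item Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins (2022): ``Locally Robust Semiparametric Estimation,'' \emph{Econometrica}, 90, 1501--1535.
\item Chernozhukov, V., W. K. Newey, and R. Singh (2022a): ``Automatic Debiased Machine Learning of Causal and Structural Effects,'' \emph{Econometrica}, 90, 967--1027.
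\item Chernozhukov, V., W. K. Newey, and R. Singh (2022b): ``Debiased Machine Learning of Global and Local Parameters Using Regularized Riesz Representers,'' \emph{Econometrics Journal}, 25, 576--601.
\item Haviv, I., and O. Regev (2016): ``The Restricted Isometry Property of Subsampled Fourier Matrices,'' in \emph{Proceedings of the 27th ACM--SIAM Symposium on Discrete Algorithms}, 288--297.
\item Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011): ``Nuclear-Norm Penalization and Optimal Rates for Noisy Low-Rank Matrix Completion,'' \emph{Annals of Statistics}, 39, 2302--2329.
\item Newey, W. K., and D. McFadden (1994): ``Large Sample Estimation and Hypothesis Testing,'' in \emph{Handbook of Econometrics}, vol.~4, 2111--2245.
\item Rosenbaum, M., and A. B. Tsybakov (2010): ``Sparse Recovery under Matrix Uncertainty,'' \emph{Annals of Statistics}, 38, 2620--2651.
\item Rudelson, M., and S. Zhou (2013): ``Reconstruction from Anisotropic Random Measurements,'' \emph{IEEE Transactions on Information Theory}, 59, 3434--3447.
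\item Schapire, R. E., Y. Freund, P. Bartlett, and W. S. Lee (1998): ``Boosting the Margin: A New Explanation for the Effectiveness of Voting Methods,'' \emph{Annals of Statistics}, 26, 1651--1686.
\end{list}

\end{document}
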